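# Two replicates suffice: empirical null estimation and oracle FDP control under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that knows the realized distribution of the null test statistics controls the false discovery proportion (FDP) optimally, whatever the dependence. Existing guarantees for imitating this oracle restrict either the dependence or the shape of that distribution. We show that two independent replicates of the $p$ statistics make such restrictions unnecessary. We consider the two-groups location model with a majority of nulls and an arbitrary unknown effect distribution. The noise is Gaussian, with an unknown covariance matrix restricted only by a bound on its diagonal. We prove that the minimax Wasserstein risk for the empirical null distribution has exact order $\log\log p/\sqrt{\log p}$. The estimator yields a simultaneous bound on false discoveries that matches the realized count up to $o(p)$ at every threshold, and hence a procedure that attains the oracle. With one replicate this is impossible. The positive results extend to non-Gaussian sample means with three moments, with no relation between sample size and dimension.

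## 1 Introduction

The false discovery rate of Benjamini and Hochberg (1995) is the expectation of the FDP. It can be controlled under any dependence at a logarithmic cost (Benjamini and Yekutieli, 2001), while the uncorrected procedure can fail even for Gaussian tests (Dobriban, 2026). Under strong dependence, however, the expectation says little about the data at hand. The empirical distribution of the null statistics stays random as the number of tests grows, and so does the FDP (Efron, 2007; Azriel and Schwartzman, 2015).

One response is to learn the dependence. Fan, Han and Gu (2012) estimated the realized FDP when the covariance is known, and Fan and Han (2017) treated unknown covariances with enough structure to be estimated. Du et al. (2023) combined sample splitting with an estimated precision matrix. Permutation bounds need no such structure (Hemerik, Solari and Goeman, 2019), but they bound a quantile of the number of false discoveries and do not estimate its realized value.

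A second response is to learn the null distribution itself (Efron, 2004). Jin and Cai (2007) and Kotekal and Gao (2024) developed the theory for a normal null with unknown mean and variance. Roquain and Verzelen (2022) showed that, against arbitrary alternatives, the corresponding oracle can be imitated only when signals are sparse. Kim, Kim and Park (2026) gave conditions for recovering an oracle based on a pooled conditional null. Sun and Stephens (2018) fitted the realized noise distribution and the effect distribution jointly, and Sun (2026) found numerically that this fit tracks the realized FDP.

Our starting point is Zheng, Li, Jiang and Yu (2026). They proved that the empirical null c.d.f. gives optimal FDP control under any dependence, and proposed to estimate it from $K\ge3$ splits of the sample. Their theory requires the $K$-variate empirical null distribution to be asymptotically a product measure. This holds under compound symmetry and under mixing, but it already fails for two independent equicorrelated blocks (Remark 1). Their work therefore raises a question: can a fixed number of splits reach the oracle under *arbitrary* dependence?

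We show that two splits can and that one cannot, although two vectors are far too few to estimate a covariance matrix. We also find the minimax rate for the empirical null. It exceeds the rate for a parametric normal null by exactly a factor $\log\log p$.

The method is a blind deconvolution. Separating convolution factors through their complex zeros goes back to Lane and Bates (1987), and we use the cross relation of Xu et al. (1995). The closest mathematical work is Gassiat, Le Corff and Lehéricy (2022), continued by Capitao-Miniconi, Gassiat and Lehéricy (2023). They showed that a law with lighter than Gaussian tails can be separated, up to translation, from an unknown product measure if its characteristic function vanishes identically on no complex line parallel to an axis. Their rates hold over closed classes whose members all satisfy this condition. The realized noise distributions in our problem lie in no such class. Our main new tool, Lemma 1, shows that *every* planar law on a disc satisfies a quantitative form of the condition after most rotations.

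Section 2 defines the oracle and shows that one statistic per hypothesis is not enough. Section 3 constructs the estimator and gives its minimax rate. Section 4 treats FDP control, and Section 5 discusses limitations. The remaining proofs are in the supplementary material.

## 2 FDP Control with a Single Statistic

Let $X_i=\mu_i+\varepsilon_{i,1}$, $i=1,\dots,p$, be the test statistics. Put $\mathcal H_0=\{i:\mu_i=0\}$ and $p_0=|\mathcal H_0|$. For a rejection set $\mathcal R$, define
$$V(\mathcal R)=|\mathcal R\cap\mathcal H_0|,\qquad \mathrm{FDP}(\mathcal R)=\frac{V(\mathcal R)}{\max(|\mathcal R|,1)}.$$
Fix $g(x)=x$, $-x$ or $-|x|$, according to the sidedness of the tests, and let $\mathcal R_t=\{i:g(X_i)\le t\}$. The **oracle** $\mathcal R^*_\alpha$ is the largest $\mathcal R_t$ whose FDP is at most $\alpha$. This is the rule in Theorem 1 of Zheng et al. (2026).

**Theorem 1.** *Fix $\alpha,\rho\in(0,1)$ and $\lambda_1\in(0,1/2)$. Consider procedures based only on $X_1,\dots,X_p$ such that $P(\mathrm{FDP}>\alpha)\to0$ under $X\sim N(0,\Sigma)$, uniformly over correlation matrices $\Sigma$. Let $\beta_p(a)$ be the probability of at least one rejection when the $\mu_i$ are i.i.d. $(1-\lambda_1)\delta_0+\lambda_1\delta_a$, and the noise is an independent centered normal vector with unit variances and all correlations $\rho$. Then $\int_{-A}^A\beta_p(a)\,da\to0$ for every $A>0$.*

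*Proof.* Let $B_i$ be i.i.d. Bernoulli$(\lambda_1)$, let $\xi_i$ be i.i.d. $N(0,1)$, and put $X_i=w_{B_i}+\sqrt{1-\rho}\,\xi_i$. Denote the probability of at least one rejection by $h_p(w_0,w_1)$.

If $w_0,w_1$ are independent $N(0,\rho)$, then given $B$ the vector $X$ is centered normal with unit variances. Every rejection is then false, so $Eh_p\to0$.

The alternative, with $a$ uniform on $[-A,A]$, corresponds to $w_0\sim N(0,\rho)$ and $w_1=w_0+a$. This law of $(w_0,w_1)$ is absolutely continuous with respect to the first. As $0\le h_p\le1$, again $Eh_p\to0$. ∎

In this same model the lower-tail oracle rejects a positive fraction of the hypotheses for every $a<0$, because the likelihood ratio given $w_0$ is unbounded in that tail.

## 3 Empirical Distribution Estimation with Two Replicates

### 3.1 Model for the replicated statistics

Suppose that two halves of a sample give independent $N(\mu/\sqrt2,\Sigma)$ vectors. Their sum and difference, divided by $\sqrt2$, are the full-sample statistic $X$ and a contrast $Y$ that carries no signal. Thus
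$$Z_i=(X_i,Y_i)=(\mu_i,0)+\varepsilon_i,\qquad \varepsilon_i\in\mathbb R^2. \tag{1}$$
Let $\mathbb F$ be the empirical distribution of all the $Z_i$. Let $\mathbb F_0$ be that of $\{Z_i:i\in\mathcal H_0\}$, with $\mathbb F_0=\delta_0$ if $p_0=0$.

We study (1) under two conditions. They involve a known constant $\kappa\in(0,1/2)$ and a known effective size $N\to\infty$.

**Condition 1.** The effects are independent of the noise and have a common law $Q$ with $\lambda_0=Q(\{0\})\ge1/2+\kappa$. Moreover $p^{-2}\sum_{i,j}a_{ij}\le1/N$, where
$$a_{ij}=\sup_{A,A'}|P(\mu_i\in A,\mu_j\in A')-Q(A)Q(A')|.$$

**Condition 2.** One of the following holds.

(a) Applying one fixed rotation of the plane to all the $\varepsilon_i$ leaves their joint law unchanged, and $E\exp(|\varepsilon_i|^2/4)\le2$ for all $i$.

(b) We have $\varepsilon_i=n^{-1/2}\sum_{l=1}^n\xi_{l,i}$ with $n\ge N$. The arrays $(\xi_{l,i})_{i\le p}$ are centered and independent over $l$, with $E|\xi_{l,i}|^3\le B$. The vectors $(\varepsilon_{i,1})_i$ and $(\varepsilon_{i,2})_i$ are uncorrelated and have a common covariance $\Sigma$ with $\Sigma_{ii}\le1$.

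**Example 1.** Condition 1 holds with $N=p$ for i.i.d. effects and for a random permutation of a fixed list of effects. It holds with $N$ proportional to $p$ for stationary effects with summable mixing coefficients. No moment or smoothness assumption is placed on $Q$.

**Example 2.** Two Gaussian replicates satisfy Condition 2(a) for *every* covariance matrix with $\Sigma_{ii}\le1$, singular or not. Two observations in total are enough.

**Example 3.** Two equal halves of an i.i.d. sample of size $n$ satisfy Condition 2(b) if the noise coordinates have variances at most one and bounded third absolute moments. With i.i.d. effects one may take $N=\min(n,p)$.

**Example 4.** Suppose that two units receive doses $(d_1,d_2)$ drawn uniformly from the unit circle, and have outcomes $\mu_id_k+e_{i,k}$. Rotating the dose vector to $(1,0)$ gives Condition 2(a) for any joint law of the $e_{i,k}$ that meets the tail bound.

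**Remark 1.** Consider the two-block covariance in the proof of Theorem 1. With $K\ge2$ replicates, the empirical null converges to a mixture of two spherical normals whose centers differ in every coordinate. This is not a product measure, so Condition 1 of Zheng et al. (2026) fails. The two frameworks are not nested, since theirs allows alternatives that are not shifts.

**Remark 2.** Some assumption on the placement of the effects is needed. If a common effect is placed exactly on one of those two blocks, then $K$ replicates differ from the global null by a shift of $K$ normal variables. For fixed $K$ the two laws are contiguous, so no valid procedure has power.

### 3.2 Estimation of parameters

Set
$$S=8\sqrt{\log N},\qquad D=\frac{\log N}{160},\qquad b=(\log N)^{-1/5}.$$
For laws $\nu$ on $\mathbb R^2$ and $Q$ on $\mathbb R$, define
$$\varphi_\nu(s,t)=\int e^{\mathrm i(sx+ty)/S}d\nu(x,y),\qquad m_Q(s)=\int e^{\mathrm isx/S}dQ(x).$$
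Let $\|\cdot\|_w$ be the $L^2$ norm when each real argument has the standard Cauchy distribution. The parameter space and the set of good fits are
$$\Theta=\{(Q,\nu):Q(\{0\})\ge\tfrac12+\kappa,\ \nu(|z|\le S)=1\},$$
$$\widehat\Theta=\{(Q,\nu)\in\Theta:\|\varphi_{\mathbb F}-m_Q\varphi_\nu\|_w<N^{-1/4}\}.$$

Very different pairs can fit, because signal can be absorbed into $\nu$. Absorption leaves a trace. If the absorbed factor vanishes at a complex point $s_0$, then $\varphi_\nu(s_0,t)=0$ for all $t$. We therefore select the fit that avoids such lines for longest. With $s$ and $t$ complex, define
$$\Gamma_r(\nu)=\min_{|s|\le r}\max_{|t|\le D}|\varphi_\nu(s,t)|,\qquad r(\nu)=\sup\{r\le D:\Gamma_r(\nu)>e^{-D}\}.$$
The estimator $(\widehat Q,\widehat{\mathbb F}_0)$ is an element of $\widehat\Theta$ with
$$r(\widehat{\mathbb F}_0)>\tfrac12\sup\{r(\nu):(Q,\nu)\in\widehat\Theta\}. \tag{2}$$
If $\widehat\Theta$ is empty, take $(\delta_0,\delta_0)$. The solutions of (2) form a weakly open subset of $\Theta$, so taking the first one in a fixed countable dense set is a measurable choice.

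In the manner of Jin (2008), we estimate the null proportion by
$$\widehat\lambda_0=\int\psi(x/b)\,d\widehat Q(x),\qquad \psi(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|s|)e^{\mathrm isx}ds.$$
Its target is $\lambda_b=\int\psi(x/b)\,dQ(x)$. Since $\psi(x)\le\min(1,4/x^2)$,
$$0\le\lambda_b-\lambda_0\le4b+Q_b,\qquad Q_b=Q(0<|x|\le\sqrt b). \tag{3}$$
Note that $Q_b\to0$ for every fixed $Q$.

### 3.3 Asymptotic properties

Let $W_1(\nu,\nu')$ be the supremum of $\int f\,d(\nu-\nu')$ over 1-Lipschitz $f$. Put
$$\epsilon_N=\frac{\log\log N}{\sqrt{\log N}}.$$
Constants $c,C>0$ depend only on $\kappa$ and $B$. All statements are for $N$ larger than such a constant.

**Theorem 2.** *Assume Conditions 1 and 2. Then*

*(a) $E\,W_1(\widehat{\mathbb F}_0,\mathbb F_0)\le C\epsilon_N$;*

*(b) $E|\widehat\lambda_0-\lambda_b|\le C\epsilon_N/b$.*

**Theorem 3.** *Consider two Gaussian replicates and i.i.d. effects, so that $N=p$. Every estimator $\widetilde F$ satisfies*
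$$\sup_{Q(\{0\})\ge1/2+\kappa}\ \ \sup_{\Sigma:\,\max_i\Sigma_{ii}\le1}E\,W_1(\widetilde F,\mathbb F_0)\ge c\,\epsilon_p .$$
*The same bound holds for estimating only the first marginal of $\mathbb F_0$.*

**Remark 3.** Compound symmetry produces a normal empirical null, for which the rate is $(\log p)^{-1/2}$ when a constant fraction of the hypotheses is non-null (Kotekal and Gao, 2024). Theorems 2 and 3 show that dropping all structure on $\Sigma$ costs a factor $\log\log p$, and that this cost is unavoidable.

## 4 FDP Control

Let $\mathcal L$ be the class of $(1/b)$-Lipschitz functions $f:\mathbb R^2\to[0,1]$. For any set of hypotheses $\mathcal R$, define
$$\widehat V(\mathcal R)=pb+\inf_{f\in\mathcal L}\Big[p\,\widehat\lambda_0\int f\,d\widehat{\mathbb F}_0+\sum_{i\in\mathcal R}\{1-f(Z_i)\}\Big].$$
The infimum is a smooth version of the interpolation used for post hoc bounds (Blanchard, Neuvial and Roquain, 2020). It lets us handle null statistics that form arbitrarily tight clusters.

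Our procedure $\widehat{\mathcal R}_\alpha$ is the largest $\mathcal R_t$ with $\widehat V(\mathcal R_t)\le\alpha|\mathcal R_t|$. It is empty if there is none.

**Theorem 4.** *Assume Conditions 1 and 2.*

*(a) With probability at least $1-C(\log N)^{-1/10}\log\log N$, we have $V(\mathcal R)\le\widehat V(\mathcal R)$ for all $\mathcal R$. On this event $\mathrm{FDP}(\widehat{\mathcal R}_\alpha)\le\alpha$ for all $\alpha$.*

*(b) The bound estimates the realized count:*
$$E\sup_t\frac{|\widehat V(\mathcal R_t)-V(\mathcal R_t)|}{p}\le C\big(b^{1/8}+Q_b^{1/2}\big).$$

*(c) Suppose that $Q_b\to0$, and fix $0<\eta<\alpha$. With probability tending to one, uniformly over the noise distributions, either $|\mathcal R^*_{\alpha-\eta}|<\eta p$ or*
$$\mathcal R^*_{\alpha-\eta}\subseteq\widehat{\mathcal R}_\alpha\subseteq\mathcal R^*_\alpha .$$

**Remark 4.** Part (a) is uniform over $Q$ and $\Sigma$, and it includes the global null. The procedure therefore meets the validity requirement of Theorem 1, while by part (c) it has the power of the oracle. Two is thus the exact number of Gaussian replicates required.

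## 5 Discussion

Zheng et al. (2026) suggested that estimating the empirical null can replace modeling the dependence. In the two-groups location model, this holds for every Gaussian dependence structure. The needed information is in the difference between the two halves of the sample, although that difference is independent of the test statistics.

The results have several limits. We give no efficient algorithm for (2), and the tuning constants were chosen for the proofs. Theorem 4(c) is informative only when the oracle rejects a positive fraction of the hypotheses, so sparse signals remain open. The lower bound uses unequal variances, and we do not know whether the factor $\log\log p$ persists when all variances equal one.

# Supplementary Material: Technical Details of the Theorems

## S.1 Preliminaries

Lemmas 1–3 are deterministic. In them we rescale so that $S=1$. Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$.

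**Lemma 1.** *Let $\nu$ be any law on the unit disc, and let $r\ge1$ and $0<\eta<1$. The set*
$$A=\Big\{\theta\in[0,2\pi):\min_{|s|\le r}\max_{|t|\le r}|\varphi_\nu(se_\theta+te_\theta^\perp)|\le\eta\Big\}$$
*has normalized Lebesgue measure $\gamma\le2\eta^{c/r}$.*

*Proof.* Assume $\gamma>0$. After a rotation, $A\cap[0,\pi/4]$ has length at least $\gamma\pi/4$. Put $L=\lceil7r\rceil$. A maximal $\gamma/(8L)$-separated subset of this set has at least $\pi L$ points. Choose $\theta_1<\dots<\theta_{2L}$ among them, with minimizers $s_1,\dots,s_{2L}$. These are nonzero because $\varphi_\nu(0)=1$.

For $\omega\in[0,\pi/4]$, let $z_l=s_l/\cos(\omega-\theta_l)$. Then
$$z_le_\omega=s_le_{\theta_l}+s_l\tan(\omega-\theta_l)\,e_{\theta_l}^\perp .$$
Hence $f(z)=\varphi_\nu(ze_\omega)$ satisfies
$$f(0)=1,\qquad |f(z)|\le e^{|z|},\qquad |f(z_l)|\le\eta,\qquad |z_l|\le3r/2.$$

We choose $\omega$ so that the nodes $z_l$ are well separated. For $j\ne l$, the function $u(\omega)=\log|z_l/z_j|$ has derivative $\tan(\omega-\theta_l)-\tan(\omega-\theta_j)$. This derivative has constant sign and modulus at least $|\theta_l-\theta_j|$. Also $|1-z_l/z_j|\ge\frac12\min(1,|u|)$. For uniform $\omega$, therefore,
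$$E\log_+|1-z_l/z_j|^{-1}\le C+\log\frac{8L}{\gamma|j-l|}.$$
By Stirling's formula, the sum over $j\neq l$ is at most $CL\log(2/\gamma)$. So there are an $\omega$ and a set $J$ of $L$ indices such that
$$\sum_{j\ne l}\log_+|1-z_l/z_j|^{-1}\le2CL\log(2/\gamma)\qquad(l\in J).$$
In particular the nodes indexed by $J$ are distinct. The residue theorem gives
$$f(0)=\sum_{l\in J}f(z_l)\prod_{j\in J\setminus\{l\}}\Big(1-\frac{z_l}{z_j}\Big)^{-1}+\frac1{2\pi\mathrm i}\oint_{|z|=6r}\frac{f(z)}z\prod_{j\in J}\frac{z_j}{z_j-z}\,dz .$$
The integral term is at most $e^{6r}3^{-L}<1/2$ in modulus. Thus $1/2\le L\eta(2/\gamma)^{2CL}$, which proves the lemma. ∎

**Lemma 2.** *If $f$ is the Fourier transform of a complex measure on $[-2,2]$, then $|f(z)|\le Ce^{5|z|}\|f\|_w$ for all complex $z$.*

*Proof.* The function $f_z(x)=f(x)\sin(x-z)/(x-z)$ is the Fourier transform of an $L^2$ function on $[-3,3]$. By Cauchy–Schwarz and Plancherel,
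$$|f(z)|=|f_z(z)|\le Ce^{3|z|}\|f_z\|_{L^2(\mathbb R)}.$$
For real $x$ we have $|\sin(x-z)/(x-z)|\le Ce^{2|z|}/(1+|x|)$, and the claim follows. ∎

**Lemma 3.** *Let $(Q,\nu),(\widetilde Q,\widetilde\nu)\in\Theta$ have transforms $m,\varphi,\widetilde m,\widetilde\varphi$. Suppose that $\|\widetilde m\widetilde\varphi-m\varphi\|_w\le2e^{-40D}$, and that $\Gamma_r(\nu),\Gamma_r(\widetilde\nu)\ge e^{-D}$ for some $0<r\le D$. Put $T=r/\log D$. Then*
$$W_1(\nu,\widetilde\nu)\le\frac CT,\qquad\Big|\int\psi(Ux)\,d(Q-\widetilde Q)\Big|\le\frac{CU}T\quad(U\ge1).$$

*Proof.* We may assume $T\ge1$ and $\log D\ge4$. On the real line, $m$ and $\widetilde m$ have modulus at most one and real part at least $2\kappa$.

*Step 1: the cross relation.* Put $\mathcal E=\widetilde m\widetilde\varphi-m\varphi$ and
$$F(s,t,t')=\widetilde\varphi(s,t)\varphi(s,t')-\widetilde\varphi(s,t')\varphi(s,t).$$
For real arguments, $\widetilde mF=\mathcal E(s,t)\varphi(s,t')-\mathcal E(s,t')\varphi(s,t)$. Hence $\|F\|_w\le Ce^{-40D}$. Applying Lemma 2 in each variable gives $|F|\le Ce^{-25D}$ for $|s|,|t|,|t'|\le D+1$. In this range, $|\varphi|$, $|\widetilde\varphi|$ and $|\partial_s\varphi|$ are at most $e^{2D}$.

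*Step 2: an analytic ratio.* Regard $v=\varphi(s,\cdot)$ and $\widetilde v=\widetilde\varphi(s,\cdot)$ as elements of $L^2$ of the circle $|t|=D+1$, with normalized measure. For $|s|\le r$, Cauchy's formula gives $\|v\|,\|\widetilde v\|\ge e^{-D}/(D+1)\ge e^{-2D}$. Let $q_0(s)=\langle\widetilde v,v\rangle/\|v\|^2$. Then
$$\widetilde\varphi(s,t)-q_0(s)\varphi(s,t)=\frac{\langle F(s,t,\cdot),v\rangle}{\|v\|^2},\qquad\frac{\partial q_0}{\partial\bar s}=\frac{\langle\widetilde v-q_0v,\partial_sv\rangle}{\|v\|^2}.$$
These are $O(e^{-23D})$ and $O(e^{-17D})$, respectively.

Let $q$ be the Cauchy integral of $q_0$ over $|s|=r$. It is analytic for $|s|<r$, and the Cauchy–Pompeiu formula gives $|q-q_0|\le2r\sup|\partial q_0/\partial\bar s|\le Ce^{-16D}$. Therefore
$$|\widetilde\varphi(s,t)-q(s)\varphi(s,t)|\le Ce^{-14D}\qquad(|s|<r,\ |t|\le D+1). \tag{4}$$
It follows that $e^{-5D}\le|q|\le e^{5D}$ and $|q(0)-1|\le Ce^{-14D}$.

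*Step 3: the ratio on the real axis.* For real $s$,
$$(\widetilde mq-m)\varphi=\mathcal E-\widetilde m(\widetilde\varphi-q\varphi).$$
Evaluate this at a point $|t|\le D$ where $|\varphi(s,t)|\ge e^{-D}$, and apply Lemma 2 to $\mathcal E(s,\cdot)$. This gives $|\widetilde mq-m|\le Ce^{6D}\|\mathcal E(s,\cdot)\|_w+Ce^{-13D}$, and so
$$\int_{-r}^r|\widetilde mq-m|\,ds\le Ce^{-12D}. \tag{5}$$
The ratio $m/\widetilde m$ takes values in a compact subset of $\mathbb C\setminus(-\infty,0]$ that depends only on $\kappa$. On $|s|\le3r/4$, the function $q$ is $e^{5D}$-Lipschitz. Applying (5) on intervals of length $e^{-6D}$ shows that $q([-r/2,r/2])$ lies within $Ce^{-D}$ of that compact set.

Let $h=\log q$ be the analytic branch with $h(0)$ near zero. It is the principal logarithm on $[-r/2,r/2]$, so $|h|\le C$ there.

*Step 4: the ratio on a disc.* Since $\operatorname{Re}h\le5D$, the Borel–Carathéodory inequality gives $|h|\le CD$ for $|s|\le r/2$. In the upper or lower half of this disc, the arc has harmonic measure at most $C|s|/r$ at points with $|s|\le r/4$. The two-constants theorem yields $|h(s)|\le CD^{C|s|/r}$. Hence
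$$|q(s)|\le C\qquad(|s|\le T). \tag{6}$$

*Step 5: conclusion.* Let $k$ be a Schwartz probability density on $\mathbb R$ whose transform $\widehat k$ vanishes outside $[-1/2,1/2]$. Convolving with $T^2k(Tx)k(Ty)$ moves each of $\nu,\widetilde\nu$ by at most $C/T$ in $W_1$. By (4), the difference of the smoothed laws has transform
$$\big[\{q(s)-q(0)\}\varphi(s,t)+E_0(s,t)\big]\,\widehat k(s/T)\,\widehat k(t/T),$$
where $E_0$ is analytic and $O(e^{-12D})$ on the domain in (4).

By Cauchy's estimates and four integrations by parts, the $E_0$ term has inverse transform $O(T^2e^{-12D}(1+|z|)^{-4})$. Its integral against a 1-Lipschitz function vanishing at zero is $O(1/T)$.

By (6), the function $s^{-1}\{q(Ts)-q(0)\}\widehat k(s)$ is bounded in $C^2$ and supported in $[-1/2,1/2]$. Hence $\{q(s)-q(0)\}\widehat k(s/T)$ is the transform of the derivative of a function with $L^1$ norm at most $C/T$. So the first term also contributes at most $C/T$. This proves the first claim.

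The second claim is trivial for $U>T/2$. For $|s|\le U\le T/2$, (6) gives
$$|\widetilde m-m|\le C|s|/T+Ce^{-14D}+|\widetilde mq-m|.$$
Now use (5) and $\int\psi(Ux)\,dQ=U^{-1}\int_{-U}^U(1-|s|/U)\,m(s)\,ds$. ∎

We return to the original scale. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\bar\varepsilon_i=\varepsilon_i\chi(|\varepsilon_i|/S)$. Let $\nu_p$ and $\nu_0$ be the empirical distributions of the $\varepsilon_i$ and the $\bar\varepsilon_i$.

**Lemma 4.** *Assume Condition 2. Then*

*(i) $P(|\varepsilon_i|>S/2)\le CN^{-1/2}$;*

*(ii) $E\{D/r(\nu_0)\}\le C$;*

*(iii) $P(|\varepsilon_{j,1}\pm\varepsilon_{i,1}+x|\le2b)\le Cb^{1/4}$ whenever $|x|>\sqrt b$.*

*Proof. Under Condition 2(a).* Markov's inequality gives $P(|\varepsilon_i|>S/4)\le2/N$, and hence (i).

The random measure $\nu_0$ has the same law as a uniform random rotation of itself. Lemma 1 therefore gives
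$$P\{\Gamma_r(\nu_0)\le2e^{-D}\}\le Ce^{-cD/r}\qquad(1\le r\le D). \tag{7}$$
Also $r(\nu_0)\ge1/2$ always, since $|\varphi_{\nu_0}(s,0)-1|\le e^{|s|}-1$. Integrating the tail bound (7) proves (ii).

For (iii), $\varepsilon_{j,1}\pm\varepsilon_{i,1}$ has the law of $\rho\cos\theta$, with $\theta$ uniform and independent of $\rho\ge0$. It can come within $3b$ of $-x$ only if $\rho\ge\sqrt b/2$. The conditional probability is then at most $C\sqrt{b/\rho}\le Cb^{1/4}$.

*Under Condition 2(b).* Let $\varepsilon^G$ be the centered Gaussian array with the same covariance. It satisfies Condition 2(a).

Suppose that the third derivative of a function $H$ in every direction $(\xi_i)_i$ is bounded by $K\sum_i\pi_i|\xi_i|^3$, for fixed probability weights $\pi_i$. Lindeberg's argument, which replaces the $n$ arrays by Gaussian ones one at a time, gives
$$|EH(\varepsilon)-EH(\varepsilon^G)|\le CKN^{-1/2}. \tag{8}$$
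Applying (8) to smoothed indicators proves (i), with $K=C$, and (iii), with $K=Cb^{-3}$.

For (ii), let $M(\nu)$ be the vector of moments of $z/S$ of degree at most $\lceil10D\rceil$. Consider laws on the disc of radius $S$. Taylor expansion shows that $\|M(\nu)-M(\nu')\|_\infty\le e^{-4D}$ implies
$$|\Gamma_r(\nu)-\Gamma_r(\nu')|\le e^{-2D}+Ce^{-6D}\le e^{-D}.$$
By mollification, choose $\Phi$ with values in $[0,1]$ that equals one on $\{M(\nu):\Gamma_r(\nu)\le e^{-D}\}$, vanishes outside the $e^{-4D}$-neighborhood of this set, and has partial derivatives up to order three bounded by $Ce^{12D}$.

The vector $M(\nu_0)$ is an average over $i$ of $O(D^2)$ functions of $\varepsilon_i$, whose first three derivatives are $O(D^3)$. By the chain rule and Hölder's inequality, (8) applies to $H=\Phi(M(\nu_0))$ with $\pi_i=1/p$ and $K=D^Ce^{12D}$. Together with (7) for $\varepsilon^G$, this gives
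$$P\{\Gamma_r(\nu_0)\le e^{-D}\}\le Ce^{-cD/r}+CN^{-1/3}.$$
Since $D/r(\nu_0)\le2D$, (ii) follows. ∎

## S.2 Proof of Theorem 2

Complex functions of $\mu_i$ and $\mu_j$ bounded by one have covariance at most $16a_{ij}$ in modulus. Conditioning on the noise, we obtain
$$E\|\varphi_{\mathbb F}-m_Q\varphi_{\nu_p}\|_w^2\le16/N.$$
By Lemma 4(i), $E\|\varphi_{\nu_p}-\varphi_{\nu_0}\|_w\le CN^{-1/2}$. So $(Q,\nu_0)\in\widehat\Theta$ except with probability $CN^{-1/4}$.

When $(Q,\nu_0)\in\widehat\Theta$, (2) gives $r(\widehat{\mathbb F}_0)>r(\nu_0)/2$. Since $N^{-1/4}=e^{-40D}$, Lemma 3 applies with $r=r(\nu_0)/2$ and $U=S/b$. It yields
$$W_1(\widehat{\mathbb F}_0,\nu_0)+b\,|\widehat\lambda_0-\lambda_b|\le\frac{CS\log D}{r(\nu_0)}.$$
The left side is always at most $2S+1$. By Lemma 4(ii), its mean is at most $CS(\log D)/D\le C\epsilon_N$. This proves (b).

For (a), it remains to compare $\nu_0$ with $\mathbb F_0$. By Cauchy–Schwarz and Lemma 4(i), $E|\varepsilon_i-\bar\varepsilon_i|\le CN^{-1/4}$, so $EW_1(\nu_0,\nu_p)\le CN^{-1/4}$. For 1-Lipschitz $f$ with $f(0)=0$,
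$$\lambda_0\int f\,d(\mathbb F_0-\nu_p)=\frac1p\sum_i\{I(\mu_i=0)-\lambda_0\}f(\varepsilon_i)+\Big(\lambda_0-\frac{p_0}p\Big)\int f\,d\mathbb F_0 .$$
Conditioning on the effects shows that the supremum over $f$ of the last term has mean $O(N^{-1/2})$.

In the first term, replace $\varepsilon_i$ by $\bar\varepsilon_i$, and then by the center of its cell in a $k\times k$ partition of $[-S,S]^2$. For each cell, the sum of $\{I(\mu_i=0)-\lambda_0\}/p$ over that cell has second moment $O(1/N)$. The supremum of the first term thus has mean at most
$$C\big(N^{-1/4}+S/k+Sk^2N^{-1/2}\big).$$
Taking $k=\lceil N^{1/6}\rceil$ gives $EW_1(\nu_0,\mathbb F_0)\le CSN^{-1/6}$, and (a) follows. ∎

## S.3 Proof of Theorem 3

We build a random covariance matrix whose noise can absorb Poisson effects of size $\epsilon_p$. One noise component absorbs them approximately, and a second absorbs what remains.

Put $R=2\sqrt{\log p}$ and $L=\log R$. Write $\mathrm{poly}$ for any quantity bounded by a fixed power of $R$, and $\tau$ for any quantity that is $O(R^{-m})$ for every $m$.

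Signed measures on $\mathbb R^2$ with $\|\beta\|=\int e^{R|y|}d|\beta|<\infty$ form a Banach algebra under convolution. We denote its exponential by $\operatorname{Exp}$. Let $\widehat\beta(u)=\int e^{\mathrm iu\cdot y}d\beta$. Write $\beta\approx\beta'$ if
$$|\widehat\beta(u)-\widehat\beta'(u)|\le\mathrm{poly}\cdot e^{-R^2/2}\qquad\text{for all real }|u|\le R.$$
This relation is preserved under convolution with measures of total variation $\mathrm{poly}$.

*Step 1: the prior.* Let $a=L/(8R)$, $k=\lceil L^5\rceil$ and $d=\lceil e^{R^2}\rceil$. Let $\{t_l\}$ be the $k\times k$ grid of Chebyshev nodes in $[-a,a]^2$. Draw independent $v_l\sim\mathrm{Unif}[0,k^2]$ and $U_1,\dots,U_d\sim\mathrm{Unif}[1,2]$. Given these, draw the following independently for each $i$.

- The loading $\ell_i$ is the sum of the points of a Poisson process with intensity $\sum_lv_l\delta_{t_l}$. It is replaced by zero if there are more than $R^{3/4}$ points, so $|\ell_i|\le1$.
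- The label $j_i\in\{1,\dots,d\}$ has probabilities proportional to $U_j/j$.

Independently, let $G$ be a $2\times2$ standard Gaussian matrix, and let $W_j$ and $\xi_i$ be standard Gaussian vectors in $\mathbb R^2$. Set
$$\sqrt3\,\varepsilon_i=G\ell_i+W_{j_i}+\xi_i .$$
Given the loadings and labels, the two noise columns are independent $N(0,\Sigma)$ with $\Sigma_{ii}\le1$. It therefore suffices to bound the Bayes risk.

We multiply the data by $\sqrt3$ from now on. Given $(G,W,v,U)$, the noise vectors are i.i.d. with law proportional to
$$\zeta_v*\gamma_U*N(0,I_2),\qquad\gamma_U=\sum_jj^{-1}U_j\delta_{W_j},$$
where $\zeta_v$ is the law of $G\ell_i$. We work on the event $\|G-I_2\|_{\rm op}\le1/2$, whose probability is an absolute constant $c_1>0$.

*Step 2: a kernel.* Suppose that $F$ is entire on $\mathbb C^2$ and
$$|F(u)|\le\eta\exp\{-|\operatorname{Re}u|^2/(2R^2L^2)\}\qquad(|\operatorname{Im}u|\le2R). \tag{9}$$
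Shifting the contour bounds its inverse transform by $C\eta R^2L^2e^{-2R|y|}$. That inverse transform therefore has norm at most $C\eta L^2$.

Let $n=\lceil R^2\rceil$ and $z=\exp\{-u\cdot u/(R^2L^2)\}$. Define a real kernel $K$ by $\widehat K(u)=1-(1-z)^n$. For real $|u|\le R$ we have $|1-\widehat K|\le e^{-R^2}$.

Now let $|\operatorname{Im}u|\le2R$. If $|\operatorname{Re}u|\le RL^2/8$, then $|z|\le3/2$ and $|\arg z|\le1/2$, so $|1-z|\le1$. Otherwise $|z|\le1/n$. In both cases
$$|\widehat K(u)|\le Cn\exp\{-|\operatorname{Re}u|^2/(R^2L^2)\}. \tag{10}$$
By (9), $\|K\|$ and $\|\nabla K\|$ are $\mathrm{poly}$.

*Step 3: approximate absorption.* Let $x=(a/2,0)$ and $\vartheta=-\log(1/2+\kappa)$. Put $Q_1=\operatorname{Exp}\{\vartheta(\delta_x-\delta_0)\}$. This is an admissible effect law on the first axis, with mean $\vartheta a/2$.

The point $G^{-1}x$ lies in $[-a,a]^2$. Interpolation at the Chebyshev nodes gives coefficients $c_l$ with $\sum_l|c_l|=O(\log^2k)$ such that
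$$\Delta=\delta_x-\sum_lc_l\delta_{Gt_l}$$
annihilates all polynomials of degree less than $k$. As $\Delta$ is supported in $|y|\le3a$, Taylor's formula gives $|\widehat\Delta(u)|\le\mathrm{poly}\cdot(3a|u|)^k/k!$ for $|\operatorname{Im}u|\le2R$. By (10), $\widehat K\widehat\Delta$ satisfies (9) with $\eta=\mathrm{poly}\cdot(CL^2/\sqrt k)^k$. Hence
$$\|K*\Delta\|=\tau,\qquad\operatorname{Exp}(\vartheta\Delta)\approx\operatorname{Exp}(\vartheta K*\Delta).$$

Let $\Lambda_v=\sum_lv_l(\delta_{Gt_l}-\delta_0)$. Then $\|\Lambda_v\|\le2k^4R^{3/8}\le R^{1/2}$. The truncation of the Poisson process changes the law by
$$\|\zeta_v-\operatorname{Exp}\Lambda_v\|\le2\sum_{j>R^{3/4}}R^{j/2}/j!\le e^{-R^{3/4}}.$$
Since $\|\operatorname{Exp}(-\Lambda_v)\|\le e^{R^{1/2}}$, we can write $\zeta_v=\operatorname{Exp}\Lambda_v*(\delta_0+\sigma_v)$ with $\|\sigma_v\|=\tau$.

Put $v'_l=v_l+\vartheta c_l$. This shift changes the law of $v$ by $o(1)$ in total variation, and we discard the event that $v'\notin[0,k^2]^{k^2}$. Because $\sum_lc_l=1$,
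$$Q_1*\operatorname{Exp}\Lambda_v=\operatorname{Exp}\Lambda_{v'}*\operatorname{Exp}(\vartheta\Delta).$$
Inverting $\delta_0+\sigma_{v'}$ by a Neumann series, we obtain a measure $\sigma$, depending only on $(G,v)$, such that
$$Q_1*\zeta_v\approx\zeta_{v'}*(\delta_0+\sigma),\qquad\|\sigma\|=\tau. \tag{11}$$

*Step 4: absorbing the remainder.* Let $\omega(y)=\exp\{\min(|y|,R)^2/2\}$ and $\|\beta\|_\omega=\int\omega\,d|\beta|$. Since $\log\omega$ is $R$-Lipschitz, $\|\beta*\beta'\|_\omega\le\|\beta\|\,\|\beta'\|_\omega$.

Take the $M=\mathrm{poly}$ squares of a grid of diameter $h=R^{-C_1}$ that meet the disc $|y|\le R$, where $C_1$ is a large constant. With probability tending to one, both of the following hold.

- We have $\sum_jj^{-1}\omega(W_j)\le\mathrm{poly}$. This follows from Markov's inequality, since $E\omega(W_j)=1+R^2/2$.
- Every square $I$ contains a point $W_{j(I)}$ with $j(I)\le\mathrm{poly}\cdot\omega(W_{j(I)})$. Indeed, a square with center $y$ has Gaussian measure at least $ch^2/\omega(y)$. The first $\lceil Rh^{-2}\omega(y)\rceil\le d$ points all miss it with probability at most $e^{-cR}$.

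Fix such $W$. Let $\beta^{\rm in}$ be the restriction of $\beta$ to the squares. Let $\Pi\beta$ be obtained from $\beta^{\rm in}$ by moving the mass of each $I$ to $W_{j(I)}$. Put $\mathcal T\beta=K*(\beta^{\rm in}-\Pi\beta)$. For $C_1$ large,
$$\|\mathcal T\beta\|_\omega\le Ch\|\nabla K\|\,\|\beta\|_\omega\le\tfrac12\|\beta\|_\omega .$$
Moreover,
$$\beta-\Pi\beta-\mathcal T\beta=(\beta-\beta^{\rm in})+(\delta_0-K)*(\beta^{\rm in}-\Pi\beta),$$
and the transform of this measure is at most $Ce^{-R^2/2}\|\beta\|_\omega$ for real $|u|\le R$. Hence the linear operator $\Pi^*=\sum_{m\ge0}\Pi\mathcal T^m$ satisfies $\|\Pi^*\beta\|_\omega\le C\|\beta\|_\omega$. It also satisfies $\Pi^*\beta\approx\beta$ whenever $\|\beta\|_\omega\le\mathrm{poly}$.

Define $U'$ by
$$\gamma_{U'}=\gamma_U+\Pi^*(\sigma*\gamma_U).$$
The map $U\mapsto U'$ is linear and changes only $M$ coordinates. By the two properties of $W$, it satisfies $\|U'-U\|_\infty\le\tau\|U\|_\infty$. Its Jacobian is therefore $1+O(M\tau)$, and $U'\in[1,2]^d$ with probability $1-O(M\tau)$. So it changes the law of $U$ by $o(1)$ in total variation. By (11),
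$$Q_1*\zeta_v*\gamma_U\approx\zeta_{v'}*\gamma_{U'} . \tag{12}$$

*Step 5: two indistinguishable experiments.* Let $\nu$ and $\nu'$ be the noise laws at $(v,U)$ and $(v',U')$. Normalize both sides of (12), whose masses are at least one, and convolve with $N(0,I_2)$. By Fourier inversion, the densities of $Q_1*\nu$ and $\nu'$ differ uniformly by at most $\mathrm{poly}\cdot e^{-R^2/2}$. The same bound holds for the mass of $\nu$ and of $\nu'$ outside $|y|\le2R+2$. Since $e^{-R^2/2}=p^{-2}$,
$$\|Q_1*\nu-\nu'\|_{\rm TV}=o(1/p).$$

Let $f$ be the first coordinate truncated at $\pm3R$. Then $\int f\,d(\nu'-\nu)=\vartheta a/2+o(1/R)$.

Consider the two experiments with effect laws $Q_1$ and $\delta_0$, each with the prior of Step 1. In each, $\int f\,d\mathbb F_0$ is within $O_P(R/\sqrt p)$ of the integral of $f$ under the conditional noise law. Steps 3 and 4 therefore give a coupling in which, with probability at least $c_1-o(1)$, the data coincide while the two values of $\int f\,d\mathbb F_0$ differ by at least $\vartheta a/4$.

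By the triangle inequality, the two Bayes risks sum to at least a constant times $a$, and $a\asymp\epsilon_p$. As $f$ depends only on the first coordinate, the claim for the marginal follows too. ∎

## S.4 Proof of Theorem 4

Put
$$\Xi=|\widehat\lambda_0-\lambda_b|+b^{-1}W_1(\widehat{\mathbb F}_0,\mathbb F_0)+|p_0/p-\lambda_0|.$$
By Theorem 2 and Condition 1, $E\Xi\le C\epsilon_N/b\le Cb$. For every $f\in\mathcal L$,
$$-\Xi\le\widehat\lambda_0\int f\,d\widehat{\mathbb F}_0-\frac1p\sum_{i\in\mathcal H_0}f(Z_i)\le\Xi+\lambda_b-\lambda_0 . \tag{13}$$
We also have the identity
$$\sum_{i\in\mathcal H_0}f(Z_i)+\sum_{i\in\mathcal R}\{1-f(Z_i)\}=V(\mathcal R)+\sum_{i\in\mathcal H_0\setminus\mathcal R}f(Z_i)+\sum_{i\in\mathcal R\setminus\mathcal H_0}\{1-f(Z_i)\}. \tag{14}$$
The last two sums are nonnegative, so $\widehat V\ge V$ on the event $\Xi\le b$. Markov's inequality gives $P(\Xi>b)\le C\epsilon_N/b^2$, which proves (a).

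For (b), take $\mathcal R=\mathcal R_t$. Let $n_0(t)$ and $n_1(t)$ count the nulls and non-nulls with $|g(X_i)-t|\le b$. Let $f$ be a function of $g(x)$ that falls linearly from one to zero on an interval. For the interval $[t,t+b]$, the last two sums in (14) total at most $n_0(t)$. For $[t-b,t]$, they total at most $n_1(t)$.

For every $t$ we have $\min\{n_0(t),n_1(t)\}^2\le J$, where $J$ counts the pairs $i\in\mathcal H_0$, $j\notin\mathcal H_0$ with $|g(X_i)-g(X_j)|\le2b$. Such a pair satisfies $|\mu_j+\varepsilon_{j,1}\pm\varepsilon_{i,1}|\le2b$ for one choice of sign. Conditioning on the effects and applying Lemma 4(iii) gives
$$EJ\le p^2(Q_b+Cb^{1/4}).$$
By (13) and (14),
$$\sup_t\frac{|\widehat V(\mathcal R_t)-V(\mathcal R_t)|}p\le b+\Xi+\lambda_b-\lambda_0+\frac{\sqrt J}p .$$
Taking expectations and using (3) proves (b).

For (c), the event in (a) gives $\widehat{\mathcal R}_\alpha\subseteq\mathcal R^*_\alpha$. By (b), with probability tending to one, $\widehat V(\mathcal R_t)\le V(\mathcal R_t)+\eta^2p$ for all $t$. If $|\mathcal R^*_{\alpha-\eta}|\ge\eta p$, this implies $\widehat V(\mathcal R^*_{\alpha-\eta})\le\alpha|\mathcal R^*_{\alpha-\eta}|$. Hence $\mathcal R^*_{\alpha-\eta}\subseteq\widehat{\mathcal R}_\alpha$. ∎
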